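# Optimal equivariant prediction for high-dimensional linear models with non-Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dicker (2013) proved that a James-Stein multiple of the least squares estimator is asymptotically optimal for linearly equivariant out-of-sample prediction when the predictors are Gaussian, and raised the question of whether normality is needed. We sharpen this theorem and extend it beyond the Gaussian model. For Gaussian predictors, we reduce its relative error from $O(d^{-1/2})$ to $1/d$ for all $n\ge d+2$; this bound is best possible in every dimension $d$. For $d/n\to\rho\in(0,1)$, we find the exact limit of the optimal equivariant risk for predictor distributions that include Gaussian scale mixtures and a fixed neighborhood of the Gaussian among product laws. The limit is attained by an explicit estimator, built from leverage scores, that requires no knowledge of the signal-to-noise ratio or the predictor distribution. Within this family, James-Stein shrinkage is optimal if and only if the random scale of the predictors is constant; otherwise it can lose an arbitrarily large factor. We also show that the Gaussian optimality theorem fails for binary predictors.

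**AMS 2000 subject classifications:** Primary 62J07; secondary 62C20, 62J05.

**Keywords and phrases:** Adaptive estimation, elliptical distribution, James-Stein estimator, leverage, out-of-sample prediction, universality.

## 1. Introduction

Suppose that we observe $n$ pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^d$ from the linear model

$$y_i=\mathbf x_i^T\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

or $\mathbf y=X\boldsymbol\beta+\boldsymbol\epsilon$ in matrix form, and wish to predict the outcome at a new draw of the predictors. If the predictor covariance is unknown and no basis of $\mathbb R^d$ is preferred, it is natural to require that predictions be unaffected by a change of basis. Estimators with this property are called linearly equivariant.

Dicker (2013) studied the smallest predictive risk available to such estimators when the predictors are Gaussian. The main optimality result of that paper (its Theorem 2) states that an oracle James-Stein estimator attains this risk up to a relative error $O(d^{-1/2})$, provided $d/n$ is bounded away from 1. The proof uses normality to reduce the problem to scalar multiples of the ordinary least squares (OLS) estimator. Without normality this reduction is unavailable, because the column space of $X$ may be informative. Section 6.1 of that paper suggests that many of its asymptotic results should nevertheless persist, even without orthogonal invariance, and mentions supporting experiments with binary predictors.

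We obtain three kinds of results. The first is a finite sample form of the Gaussian theorem. Theorem 1 bounds the relative error by $1/d$ whenever $n\ge d+2$, and shows that no smaller bound depending only on $d$ is valid.

The second, and main, result identifies the optimal risk for predictors of the form $\mathbf x_i=\xi_iA\mathbf z_i$. Here $A$ is unknown, $\xi_i$ is a random scale, and $\mathbf z_i$ has independent entries whose law lies in a fixed neighborhood of $N(0,1)$. If $d/n\to\rho\in(0,1)$ and the signal-to-noise ratio is $\eta^2$, then the optimal equivariant risk converges to the root $R$ of

$$\Big(1-\frac{\rho R}{\eta^2}\Big)\,E\frac1{1+\xi^2R}=1-\rho$$

(Theorem 2). It is attained by a tuning-free estimator (Theorem 3). The lower bound covers all equivariant estimators, including nonlinear ones.

The third group of results is comparative. For $\xi=1$ we recover the James-Stein risk, which confirms the suggested universality for a class of laws that are not orthogonally invariant. For non-constant $\xi$, every multiple of the OLS estimator is suboptimal (Proposition 1). Universality also fails for binary predictors (Proposition 2).

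Apart from Dicker (2013), the closest earlier work is as follows. Marchand (1993) and Beran (1996) compare best equivariant and linear estimators of a normal mean. Mourtada (2022) expresses the minimax risk for general designs through leverage scores, but there $\boldsymbol\beta$ is unrestricted and OLS is minimax. Ridge regression is analyzed by Dicker (2016), by Dobriban and Wager (2018), and for elliptical predictors by El Karoui (2018) and Adomaityte et al. (2024). It is linearly equivariant if the penalty uses the population covariance, which we take to be unknown. Massa et al. (2022) study equivariant penalties built from the population or sample covariance. Zhang and Zhou (2026) derive equivariant shrinkage rules for one random Gaussian predictor. We are not aware of an earlier determination of the optimal linearly equivariant risk for non-Gaussian predictors in high dimensions.

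Section 2 describes the setting and Section 3 states the results on the optimal risk. The estimator is introduced in Section 4 and compared with others in Section 5. Section 6 discusses limitations. Proofs are in the Appendices.

## 2. Notation, assumptions, and the statistical setting

We assume throughout that

$$\mathbf x_i=\xi_iA\mathbf z_i,\qquad \epsilon_i\sim N(0,\sigma^2),\tag{2}$$

where $A\in GL(d)$ and $\sigma>0$. The $\xi_i$ are copies of a random variable $\xi$, the entries of the $\mathbf z_i$ are copies of a random variable $z$, and all of these variables and the errors are independent. The laws of $\xi$ and $z$ do not depend on $n$. Unless stated otherwise, limits are taken as $n\to\infty$ with $d/n\to\rho\in(0,1)$. We use two conditions.

**(A)** $\xi>0$, $E\xi^2=1$, and $E\xi^{2+q}+E\xi^{-q}<\infty$ for some $q>0$.

**(B)** $Ez^2=1$, and $z$ has density $e^{\psi}$ with respect to $N(0,1)$, where $\psi$ is even and smooth and $\sup|\psi''|\le\rho/40$.

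With $\psi=0$, these conditions cover every multivariate $t$ distribution with finite variance. Condition (B) also holds for the density proportional to $\exp(-t^2/2+c\cos t)$, rescaled to unit variance, when $|c|\le\rho/100$. For $c\neq0$, each $\mathbf z_i$ then has relative entropy of order $d$ with respect to $N(0,I)$.

Let $\Sigma=AA^T=\mathrm{Cov}(\mathbf x_i)$ and $V=(A,\boldsymbol\beta,\sigma)$. The predictive risk of an estimator is

$$R_V(\hat{\boldsymbol\beta})=\sigma^{-2}E_V\{(\hat{\boldsymbol\beta}-\boldsymbol\beta)^T\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)\},$$

and $\Theta^d(\eta^2)$ is the set of $V$ with $\boldsymbol\beta^T\Sigma\boldsymbol\beta/\sigma^2=\eta^2$. We write $Z=(\mathbf z_1,\dots,\mathbf z_n)^T$, $\Xi=\mathrm{diag}(\xi_1,\dots,\xi_n)$, $D=\Xi Z$, and $\hat\sigma^2=\|\mathbf y-X\hat{\boldsymbol\beta}_{ols}\|^2/(n-d)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $s_{\min}$ is the smallest singular value.

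## 3. Equivariance and the optimal risk

**Definition 1** (Dicker, 2013). A measurable estimator is *LiSc* (linearly equivariant and scale invariant) if

$$\hat{\boldsymbol\beta}(t\mathbf y,tXB)=B^{-1}\hat{\boldsymbol\beta}(\mathbf y,X)\quad\text{for all }t>0,\ B\in GL(d).\tag{3}$$

For a LiSc estimator, (3) gives the canonical form

$$R_V(\hat{\boldsymbol\beta})=E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2,\qquad\hat{\boldsymbol\theta}=\hat{\boldsymbol\beta}(D\boldsymbol\theta+\boldsymbol\epsilon,D),\tag{4}$$

where now $\boldsymbol\epsilon\sim N(0,I)$ and $\boldsymbol\theta=A^T\boldsymbol\beta/\sigma$ has norm $\eta$. Define the optimal LiSc risk

$$r(\eta^2)=\inf_{\hat{\boldsymbol\beta}\ \mathrm{LiSc}}\ \sup_{V\in\Theta^d(\eta^2)}R_V(\hat{\boldsymbol\beta}).$$

The estimators in the infimum may depend on $\eta$ and on the laws of $\xi$ and $z$. If $z$ is Gaussian, then (4) is constant on the sphere $\|\boldsymbol\theta\|=\eta$, so this definition extends that of Dicker (2013).

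### 3.1. Gaussian predictors

For Gaussian predictors and $n\ge d+2$, the oracle James-Stein estimator is $\eta^2\{\eta^2+d/(n-d-1)\}^{-1}\hat{\boldsymbol\beta}_{ols}$. By Proposition 2 of Dicker (2013), its risk is

$$R_{js}=\frac{\eta^2d}{\eta^2(n-d-1)+d}.\tag{5}$$

**Theorem 1.** *Suppose that $\xi=1$, $z\sim N(0,1)$, $n\ge d+2$, and $\eta>0$. Then*

$$\frac{\eta^2(d-1)}{\eta^2(n-d-1)+d-1}\le r(\eta^2)\le R_{js}.\tag{6}$$

*In particular, $0\le R_{js}-r(\eta^2)\le R_{js}/d$. For every $d$, the infimum of $r(\eta^2)/R_{js}$ over $n$ and $\eta$ equals $1-1/d$.*

Thus the oracle James-Stein estimator is asymptotically optimal whenever $d\to\infty$, even if $n-d$ stays bounded.

### 3.2. Non-Gaussian predictors

For $\eta>0$, let $R_*\in(0,\eta^2)$ solve

$$\Big(1-\frac{\rho R_*}{\eta^2}\Big)E\frac{1}{1+\xi^2R_*}=1-\rho.\tag{7}$$

On $[0,\eta^2]$ the left side decreases strictly from 1 to a value below $1-\rho$, so $R_*$ exists and is unique.

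**Theorem 2.** *Suppose that (A) and (B) hold, $\eta>0$ is fixed, and $d/n\to\rho\in(0,1)$. Then*

$$r(\eta^2)\to R_*.$$

*Moreover, if $\boldsymbol\theta$ in (4) is uniform on the sphere of radius $\eta$, then for every $R'<R_*$,*

$$\sup_{\hat{\boldsymbol\beta}\ \mathrm{LiSc}}P(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le R')\to0.$$

The lower bound has two ingredients. For Gaussian $Z$, the designs with regular spectra on which a given estimator has an appreciable chance of beating $R'$ have probability at most $e^{-cn^2}$ (Lemma B2). Under (B), a randomly rotated copy of $Z$ has a likelihood ratio with second moment $e^{o(n^2)}$ against the Gaussian law (Lemma B3). Hence these designs remain rare.

## 4. Leverage-weighted shrinkage estimators

### 4.1. The oracle estimator

Let $h_i=\mathbf x_i^T(X^TX)^{-1}\mathbf x_i$ be the leverage scores and let $\ell_i=h_i/(1-h_i)$. Define $a>0$ by

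$$E\frac1{1+a\xi^2}=1-\rho.\tag{8}$$

By Lemma B1, $a$ is the limiting risk of OLS, and $\ell_i=a\xi_i^2\{1+o_P(1)\}$ uniformly in $i$. Dividing by $\ell_i$ therefore removes the random scales, using only the column space of $X$. For $t>0$, define

$$\hat{\boldsymbol\beta}_{lev}(t)=\tau(t)\Big(X^TX+\frac1t\sum_{i=1}^n\frac{\mathbf x_i\mathbf x_i^T}{\ell_i}\Big)^{-1}X^T\mathbf y,\tag{9}$$

where $\tau(t)$ is the root in $(0,1)$ of

$$\frac\tau n\sum_{i=1}^n\frac1{1+(1-\tau)t\ell_i}=1-\frac dn.\tag{10}$$

The left side of (10) increases strictly from 0 to 1, so the root is unique. We set the estimator to zero if $t=0$, and on the null event where a quantity in its definition is undefined. It is LiSc. The oracle estimator uses $t_*=\eta^2/(\rho a)$.

The penalty in (9) is a leave-one-out version of one step of Tyler's (1987) iteration for a scatter matrix. It is motivated by the result of Zhang et al. (2016) that Tyler's estimator behaves like a Gaussian sample covariance matrix in high dimensions.

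### 4.2. The adaptive estimator

The only unknown in the oracle estimator is $t_*$. We estimate it by

$$\hat t=\frac n{d^2}\max\Big\{\frac1{\hat\sigma^2}\sum_{i=1}^n(1-h_i)y_i^2-(n-d),\ 0\Big\}.\tag{11}$$

The estimator $\hat{\boldsymbol\beta}_{lev}(\hat t)$ is LiSc and depends on the data alone.

**Theorem 3.** *Under the assumptions of Theorem 2, both $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}_{lev}(t_*)$ and $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}_{lev}(\hat t)$ satisfy*

$$\sup_{V\in\Theta^d(\eta^2)}|R_V(\hat{\boldsymbol\beta})-R_*|\to0.$$

## 5. Comparative analysis

### 5.1. James-Stein estimators

Let $R_{sc}=\eta^2a/(\eta^2+a)$. The next result shows that this is the best limiting risk of scalar shrinkage, even with a data-dependent factor.

**Proposition 1.** *Suppose that the assumptions of Theorem 2 hold and $V\in\Theta^d(\eta^2)$.*

*(a) For any real-valued statistics $\hat c$, $\liminf R_V(\hat c\hat{\boldsymbol\beta}_{ols})\ge R_{sc}$. If $\hat c\in[0,1]$ and $\hat c\to\eta^2/(\eta^2+a)$ in probability, then the risk converges to $R_{sc}$.*

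*(b) $R_*\le R_{sc}$, with equality if and only if $\xi=1$ almost surely.*

*(c) For every $\rho,x\in(0,1)$, there exist $\eta$ and a two-point law for $\xi$ such that $R_*<x\eta^2$ and $R_{sc}>(1-x)\eta^2$.*

When $\xi=1$, both limits equal $\eta^2\rho/\{\eta^2(1-\rho)+\rho\}$. The oracle and adaptive James-Stein estimators of Dicker (2013) are then asymptotically optimal for every law satisfying (B). In the setting of (c), scalar shrinkage barely improves on the zero estimator, whose risk is $\eta^2$, while (9) captures nearly all of the signal.

### 5.2. Ridge regression and binary predictors

Let $\xi=1$. The limiting risk $R_r$ of oracle ridge regression with known $\Sigma$ is the positive root of

$$\frac1{1+R_r}-\frac{\rho R_r}{\eta^2}=1-\rho.$$

The left side is decreasing and, at positive arguments, is smaller than the left side of (7). Hence $R_r<R_*$.

**Proposition 2.** *Suppose that $\xi=1$, $z$ is uniform on $\{-1,1\}$, $\eta>0$ is fixed, and $d/n\to\rho\in(0,1)$. Then*

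$$\limsup r(\eta^2)\le R_r<\frac{\eta^2\rho}{\eta^2(1-\rho)+\rho}.$$

So (B) cannot be replaced by symmetry and a tail condition.

## 6. Discussion

### 6.1. Distributional assumptions

The constant in (B) is not optimized, and we do not characterize all laws of $z$ for which Theorem 2 holds. Theorems 2 and 3 treat fixed $\eta$ and give no rate of convergence. They cover elliptical laws that are Gaussian scale mixtures. The lower bound also uses normality of the errors.

### 6.2. Practical implications

If all leverage scores are equal, then (9) is a multiple of the OLS estimator. In our model, the leverage scores remain dispersed in the limit exactly when scalar shrinkage is suboptimal, so their spread is a simple diagnostic. The adaptive estimator requires two matrix factorizations and the solution of one monotone scalar equation. The estimator behind Proposition 2 uses exhaustive search and serves only as a counterexample.

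## Appendices

### Appendix A

We work in the canonical form (4). Constants $c,C>0$ may depend on $\rho$, $\eta$, and the laws of $\xi$ and $z$. Set

$$\lambda=\frac\rho{\eta^2},\qquad\tau_*=1-\lambda R_*,\qquad m=\frac{R_*}{\tau_*},\qquad v=\frac{(1-\rho)m}{\eta^2}.\tag{12}$$

Let $\kappa=\xi^2+\lambda$ and $w=(1+\kappa m)^{-1}=\tau_*/(1+\xi^2R_*)$. By (7) and $\kappa w=(1-w)/m$,

$$Ew=1-\rho,\qquad\tau_*(1-v)=1-\frac{R_*}{\eta^2},\qquad w(v\kappa-\lambda)=\frac{1-\rho-w}{\eta^2}.\tag{13}$$

In particular, $0<v<1$.

**Proof of Theorem 1.** The upper bound is (5). For the lower bound, take $d\ge2$, $\boldsymbol\theta=\eta\mathbf e_1$, and a LiSc estimator with finite risk. Write $Z=(g,Z_2)$ and $\hat{\boldsymbol\theta}=(\hat\theta_1,\hat{\boldsymbol\theta}_2)$. Let $\omega=g/\|g\|$ and let $\mathcal W$ be the column space of $Z$. By (3), the fitted vector $f=Z\hat{\boldsymbol\theta}\in\mathcal W$ is a function of $(\mathbf y,\mathcal W)$. Decompose it as $f=\alpha g+f^\perp$ with $f^\perp\perp g$.

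Condition on $(\mathcal W,g,\boldsymbol\epsilon)$, which fixes $f$. Write $Z_2=\omega b^T+Z_\perp$, where $b=Z_2^T\omega$. Then $b\sim N(0,I)$ is independent of $Z_\perp$, and $Z_\perp$ is a Gaussian $(n-1)\times(d-1)$ matrix in $g^\perp$ conditioned on its column space. We have

$$f^\perp=Z_\perp\hat{\boldsymbol\theta}_2,\qquad\hat\theta_1=\alpha-b^T\hat{\boldsymbol\theta}_2/\|g\|.$$

Thus $\hat\theta_1$ has conditional mean $\alpha$. The singular values of $Z_\perp$ are independent of its column space, and its conditional law is invariant under rotations of that space. The inverse Wishart mean therefore shows that $\|\hat{\boldsymbol\theta}_2\|^2$ has conditional mean $\|f^\perp\|^2/(n-d-1)$. By Jensen's inequality,

$$E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge(E\alpha-\eta)^2+\frac{E\|f^\perp\|^2}{n-d-1}.\tag{14}$$

Next we integrate by parts, as in the proof of the van Trees inequality (Gill and Levit, 1995). Given $(\mathbf y,\mathcal W,\|g\|)$, the vector $\omega$ has density proportional to $\exp(\eta\|g\|\mathbf y^T\omega)$ on the unit sphere of $\mathcal W$. The tangent field $f^\perp=f-(f^T\omega)\omega$ has divergence $-(d-1)f^T\omega$. Since $\mathbf y^Tf^\perp=\boldsymbol\epsilon^Tf^\perp$, the divergence theorem gives

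$$(d-1)E\alpha=\eta E(\boldsymbol\epsilon^Tf^\perp).$$

The projection of $\boldsymbol\epsilon$ on $\mathcal W\cap g^\perp$ has expected squared norm $d-1$. By the Cauchy-Schwarz inequality, $E\|f^\perp\|^2\ge(d-1)(E\alpha)^2/\eta^2$. Substituting in (14) and minimizing over $E\alpha$ proves (6), whose left side is at least $(1-1/d)R_{js}$.

For sharpness, fix $d$ and $\mu>0$, let $\eta=\mu/\sqrt n$, and use the LiSc estimator $\mu\hat\sigma\hat{\boldsymbol\beta}_{ols}/\|X\hat{\boldsymbol\beta}_{ols}\|$. As $n\to\infty$, $\sqrt n\hat{\boldsymbol\theta}$ converges in law to $\mu(\mu\mathbf e_1+N)/\|\mu\mathbf e_1+N\|$, where $N$ is standard normal in $\mathbb R^d$. Its norm is at most $\mu\hat\sigma\sqrt n/s_{\min}(Z)$, which is bounded in $L^4$ for large $n$. So $n$ times the risk converges to

$$\mu^2E\Big\|\frac{\mu\mathbf e_1+N}{\|\mu\mathbf e_1+N\|}-\mathbf e_1\Big\|^2.$$

As $\mu\to\infty$, this tends to $d-1$ by dominated convergence, with bound $4\|N\|^2$. Meanwhile $nR_{js}\to\mu^2d/(\mu^2+d)$, which tends to $d$. □

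**Proof of Theorem 2.** The upper bound follows from Theorem 3, proved below. The second assertion of the theorem implies the lower bound, so it suffices to prove that assertion.

Write $Z=QO\Lambda$, where $\Lambda=(Z^TZ)^{1/2}$, the columns of $Q$ form an orthonormal basis chosen measurably from the column space of $Z$, and $O\in O(d)$. For Gaussian $Z$, the matrix $O$ is Haar distributed and independent of $(\Xi,Q,\Lambda)$.

Given a constant $C_0$ and a sequence $\varepsilon_n\to0$, call $(\Xi,Q,\Lambda)$ *regular* if $C_0^{-1}nI\preceq\Lambda^2\preceq C_0nI$, $\|\Xi\|^2\le n$, and

$$\Big|\frac{\mathrm{tr}\,\Lambda^2}{nd}-1\Big|+\Big|\frac{n\,\mathrm{tr}\,\Lambda^{-2}}{d}-\frac1{1-\rho}\Big|+\Big|\frac{\mathrm{tr}(\lambda I+Q^T\Xi^2Q)^{-1}}n-\eta^2v\Big|\le\varepsilon_n.\tag{15}$$

The last trace equals $\sum_i\mathbf z_i^T\{Z^T(\Xi^2+\lambda I)Z\}^{-1}\mathbf z_i$. By Lemma B1 (also applied with $\xi=1$ and $\lambda=0$), the law of large numbers, and $\|Z\|\le C\sqrt n$ with probability tending to one, we can choose $C_0$ and $\varepsilon_n$ so that regularity has probability tending to one.

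Fix a LiSc estimator and put $f(\mathbf y)=\hat{\boldsymbol\beta}(\mathbf y,\Xi Q)$, so that $\hat{\boldsymbol\theta}=\Lambda^{-1}O^Tf(\mathbf y)$. Let

$$p=P(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le R'\mid\Xi,Z).$$

With $c$ from Lemma B2, let $\mathcal E$ be the event that regularity holds and $p\ge e^{-cn}$. When $Z$ is Gaussian, that lemma bounds the probability of $\mathcal E$ by $e^{-cn^2}$.

By (3) and the uniform distribution of $\boldsymbol\theta$, the event $\mathcal E$ is invariant under right multiplication of $Z$ by an orthogonal matrix. Its probability under (B) is therefore the Gaussian expectation of $\mathcal L1_{\mathcal E}$, where $\mathcal L$ is the rotation-averaged likelihood ratio of Lemma B3. By that lemma and the Cauchy-Schwarz inequality, $P(\mathcal E)\le e^{o(n^2)-cn^2/2}$. Hence

$$Ep\le P(\text{not regular})+P(\mathcal E)+e^{-cn}\to0,$$

uniformly over estimators. □

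**Proof of Theorem 3.** Let $K=\Xi^2+\lambda I$, $M=Z^TKZ$, and $\boldsymbol\theta^*=\tau_*M^{-1}D^T\mathbf y$. This vector and both estimators in the theorem have the form $\tau(D^TD+B)^{-1}D^T\mathbf y$ with $0\le\tau\le1$ and $B\succeq0$. Their norms are thus at most $\|\mathbf y\|/s_{\min}(D)$. By (A), $\|\mathbf y\|^2/n$ is bounded in $L^{1+q/2}$. Lemma B1(a) and Hölder's inequality show that all three squared norms are uniformly integrable over large $n$ and $\|\boldsymbol\theta\|=\eta$. It therefore suffices to compute limits in probability.

*Step 1: the risk of $\boldsymbol\theta^*$.* This risk is a constant plus a quadratic form in $\boldsymbol\theta$. The form is invariant under signed permutations, so it is a multiple of $\|\boldsymbol\theta\|^2$, and we may take $\boldsymbol\theta=\eta\mathbf e_1$.

Write $Z=(g,Z_2)$, $M_2=Z_2^TKZ_2$, $H=Z_2M_2^{-1}Z_2^T$, and $e=\Xi\boldsymbol\epsilon-\lambda\eta g$. Then $\boldsymbol\theta^*=\tau_*(\boldsymbol\theta+u)$ with $u=M^{-1}Z^Te$. Block inversion gives

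$$u_1=\frac{g^T(I-KH)e}{g^T(K-KHK)g},\qquad u_2=M_2^{-1}Z_2^T(e-u_1Kg).$$

Condition on $(\Xi,Z_2)$. We have $\mathrm{tr}\,K=O_P(n)$, $\|K\|=o_P(n)$, and $K\succeq\lambda I$. Since $K^{1/2}HK^{1/2}$ is a projection, the matrices $I-KH$, $(I-KH)\Xi$, and $K-KHK$ have Frobenius norm $o_P(n)$. The numerator and denominator of $u_1$ thus differ from their conditional means by $o_P(n)$. After division by $n$, these means converge to $-\lambda\eta(1-\rho)$ and $E(\kappa w)=\rho/m$, the latter by Lemma B1 applied to $Z_2$. Hence $u_1\to-\eta v$.

The matrix $M_2^{-1}Z_2^TK$ has squared operator norm at most $\|K\|\|M_2^{-1}\|=o_P(1)$, and it has Frobenius norm $O_P(1)$ by Lemma B1(b). We may therefore replace $u_1$ by $-\eta v$ in $u_2$, and the resulting squared norm has conditional variance $o_P(1)$. Computing its conditional mean by Lemma B1(b),

$$\|u_2\|^2\to\frac m{E(\kappa w^2)}E\big[w^2\{\eta^2(v\kappa-\lambda)^2+\kappa-\lambda\}\big].$$

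By (13),

$$\eta^2E\{w^2(v\kappa-\lambda)^2\}=\mathrm{Var}(w)/\eta^2=-E\{w^2(v\kappa-\lambda)\},$$

so the limit equals $m(1-v)$. Using (13) again,

$$\|\boldsymbol\theta^*-\boldsymbol\theta\|^2\to\eta^2\{\tau_*(1-v)-1\}^2+\tau_*^2m(1-v)=\frac{R_*^2}{\eta^2}+R_*\Big(1-\frac{R_*}{\eta^2}\Big)=R_*.$$

*Step 2: comparison with $\boldsymbol\theta^*$.* Take any sequence of vectors $\boldsymbol\theta$ of norm $\eta$. The Sherman-Morrison formula and Lemma B1 with $\lambda=0$ give $\ell_i=a\xi_i^2\{1+o_P(1)\}$ uniformly in $i$. The variables $y_i^2/(1+a\xi_i^2)$ are iid with bounded second moments, so

$$\frac1n\sum_i(1-h_i)y_i^2\to E\frac{1+\eta^2\xi^2}{1+a\xi^2}=1-\rho+\frac{\eta^2\rho}a.$$

Since $\hat\sigma^2\to1$, it follows that $\hat t\to t_*$.

For $t=t_*$ or $t=\hat t$, we now have $t\ell_i=\lambda^{-1}\xi_i^2\{1+o_P(1)\}$ uniformly. The left side of (10) converges to $\tau E\{1+(1-\tau)\xi^2/\lambda\}^{-1}$. This is strictly increasing in $\tau$ and equals $1-\rho$ at $\tau_*$, so $\tau(t)\to\tau_*$.

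The matrix inverted in (9) lies between $\{1-o_P(1)\}M$ and $\{1+o_P(1)\}M$. As $\|M^{-1/2}D^T\|\le1$, the estimator differs from $\boldsymbol\theta^*$ by at most $o_P(1)\|M^{-1/2}\|\|\mathbf y\|=o_P(1)$. □

**Proof of Proposition 1.** Given $D$, the OLS error is $N\{0,(D^TD)^{-1}\}$. By Lemma B1, this covariance matrix has trace tending to $a$ and norm tending to zero. Thus $\boldsymbol\theta^T\hat{\boldsymbol\theta}_{ols}\to\eta^2$ and $\|\hat{\boldsymbol\theta}_{ols}\|^2\to\eta^2+a$ in probability, and $\min_c\|c\hat{\boldsymbol\theta}_{ols}-\boldsymbol\theta\|^2\to R_{sc}$. Part (a) follows from Fatou's lemma and the uniform integrability bound in the preceding proof.

For (b), let $c=\eta^2/(\eta^2+a)$ and $U=(1+a\xi^2)^{-1}$. By Jensen's inequality,

$$E\frac1{1+\xi^2R_{sc}}=E\frac U{c+(1-c)U}\le\frac{1-\rho}{1-\rho(1-c)}=\frac{1-\rho}{1-\rho R_{sc}/\eta^2},$$

with equality exactly when $U$ is constant. Now compare with (7).

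For (c), let $\eta^2\xi^2$ equal $L$ with probability $\rho$ and $L^{-3}$ otherwise. For each fixed $s>0$, as $L\to\infty$,

$$E(1+s\eta^2\xi^2)^{-1}=1-\rho+\rho/(sL)+O(L^{-2}).$$

So $a/\eta^2\to\infty$ by (8), and $R_*/\eta^2\to0$ by (7). □

**Proof of Proposition 2.** Odlyzko (1988) proved that if $d\le n-10n/\log n$, then with probability tending to one the span of $d$ independent uniform vectors in $\{-1,1\}^n$ contains no sign vectors other than these vectors and their negatives. In addition, $Z$ has rank $d$ with probability tending to one.

Suppose that $X$ has rank $d$ and that its column space contains exactly $2d$ sign vectors, which span it. Form $\tilde Z$ by taking one vector from each opposite pair, and set

$$\hat{\boldsymbol\beta}=(X^TX)^{-1}X^T\tilde Z\{\tilde Z^T\tilde Z+(d/\eta^2)I\}^{-1}\tilde Z^T\mathbf y.$$

Otherwise set $\hat{\boldsymbol\beta}=0$. This estimator does not depend on the order or signs of the columns of $\tilde Z$, and it is LiSc.

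With probability tending to one, its canonical form is $\{Z^TZ+(d/\eta^2)I\}^{-1}Z^T\mathbf y$; otherwise its loss is $\eta^2$. By signed permutation symmetry, this ridge estimator has risk $E\,\mathrm{tr}\{Z^TZ+(d/\eta^2)I\}^{-1}$ for every $\|\boldsymbol\theta\|=\eta$. This converges to $R_r$ by the Marčenko-Pastur theorem, that is, by (16) below with $\kappa=1$ and $x=\rho/\eta^2$. □

### Appendix B

**Lemma B1.** *Assume (A) and (B), and let $\lambda\ge0$ be any constant. Put $K_i=\xi_i^2+\lambda$, $M=\sum_iK_i\mathbf z_i\mathbf z_i^T$, and $M_{-i}=M-K_i\mathbf z_i\mathbf z_i^T$. Let $m>0$ solve $Ew=1-\rho$, where $w=(1+\kappa m)^{-1}$ and $\kappa=\xi^2+\lambda$, and let $w_i=(1+K_im)^{-1}$.*

*(a) There are $c,t_0>0$ such that $P\{s_{\min}(M)\le tn\}\le t^{cn}$ for all $0<t\le t_0$ and large $n$.*

*(b) In probability, $\mathrm{tr}\,M^{-1}\to m$ and $\max_i|\mathbf z_i^TM_{-i}^{-1}\mathbf z_i-m|\to0$. Uniformly in $i$, up to factors $1+o_P(1)$,*

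$$1-K_i\mathbf z_i^TM^{-1}\mathbf z_i=w_i,\qquad\mathbf z_i^TM^{-1}\mathbf z_i=mw_i,\qquad n\,\mathbf z_i^TM^{-2}\mathbf z_i=\frac{mw_i^2}{E(\kappa w^2)}.$$

*Proof.* Let $N=\lceil(1+\rho)n/2\rceil$. Let $Z_0$ consist of the $N$ rows with the largest $\xi_i$, breaking ties by index, and let $\xi_0$ be the smallest of these scales. Then $M\succeq\xi_0^2Z_0^TZ_0$, and (A) gives $P(\xi_0\le t)\le2^n(Ct^q)^{n-N}$.

For a unit vector $u$, the variable $\mathbf z_i^Tu$ is log-concave with unit variance, so its density is bounded by an absolute constant. Hence $P(\|Z_0u\|\le2t\sqrt N)\le(Ct)^N$. Choose $\gamma>0$ with $(1+\gamma)\rho<(1+\rho)/2$. For small $t$, a $t^{1+\gamma}$-net of the sphere and the sub-Gaussian bound for $P(\|Z_0\|>t^{-\gamma}\sqrt N)$ give

$$P\{s_{\min}(Z_0)\le t\sqrt N\}\le(3t^{-1-\gamma})^d(Ct)^N+\exp(-ct^{-2\gamma}n).$$

This proves (a).

By Silverstein and Bai (1995), the spectral distribution of $M/n$ converges, and for $x>0$ the trace $\mathrm{tr}(M+nxI)^{-1}$ converges in probability to the positive root $m(x)$ of

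$$xm(x)+E\frac{\kappa m(x)}{1+\kappa m(x)}=\rho.\tag{16}$$

By (a) and a union bound, the spectra of $M/n$ and of all $M_{-i}/n$ are bounded away from zero with probability tending to one. The convergence therefore extends to $x=0$, together with the first derivative. This gives $\mathrm{tr}\,M^{-1}\to m$ and $n\,\mathrm{tr}\,M^{-2}\to-m'(0)=m/E(\kappa w^2)$.

By interlacing, the same limits hold for $M_{-i}$, uniformly in $i$. By the Hanson-Wright inequality (Vershynin, 2018, Chapter 6) and a union bound, they hold for $\mathbf z_i^TM_{-i}^{-1}\mathbf z_i$ and $n\mathbf z_i^TM_{-i}^{-2}\mathbf z_i$. The remaining claims follow from $M^{-1}\mathbf z_i=M_{-i}^{-1}\mathbf z_i/(1+K_i\mathbf z_i^TM_{-i}^{-1}\mathbf z_i)$. □

The next proof borrows two devices. One is sequential conditioning of a Haar matrix, as in Rangan et al. (2019). The other is to derive concentration from the probability of succeeding at many tasks, in the spirit of Impagliazzo and Kabanets (2010). The constants $\lambda$ and $v$ are again those of (12).

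**Lemma B2.** *Fix $R'<R_*$. There is $c>0$ such that the following holds for all large $n$, all regular $(\Xi,Q,\Lambda)$, and all measurable $f:\mathbb R^n\to\mathbb R^d$. Let*

$$p(O)=P_{\boldsymbol\theta,\boldsymbol\epsilon}\big\{\|\Lambda^{-1}O^Tf(\Xi QO\Lambda\boldsymbol\theta+\boldsymbol\epsilon)-\boldsymbol\theta\|^2\le R'\big\},$$

*where $\boldsymbol\theta$ is uniform on the sphere of radius $\eta$ and $\boldsymbol\epsilon\sim N(0,I)$. If $O$ is Haar distributed on $O(d)$, then $P\{p(O)\ge e^{-cn}\}\le e^{-cn^2}$.*

*Proof.* Fix a small $\zeta>0$ and let $k=\lfloor\zeta d\rfloor$. Draw $k$ independent pairs $(\boldsymbol\theta_j,\boldsymbol\epsilon_j)$, and form $\mathbf y_j=\Xi QO\Lambda\boldsymbol\theta_j+\boldsymbol\epsilon_j$ with the same $O$. Say that task $j$ succeeds if its loss is at most $R'$. Then $Ep(O)^k$ is the probability that all tasks succeed.

For each task in turn, reveal $\boldsymbol\theta_j$, $\boldsymbol\epsilon_j$, $O\Lambda\boldsymbol\theta_j$, and $O^Tf(\mathbf y_j)$. These determine whether it succeeds. We show that, given the earlier tasks, the next one succeeds with probability at most $e^{-c'n}$. Then $Ep(O)^k\le e^{-c'nk}$, and Markov's inequality at level $e^{-c'n/2}$ proves the lemma.

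Every vector to which $O$ or $O^T$ is applied is determined by previously revealed information. Given the earlier tasks, $O$ is therefore uniform among orthogonal matrices with a prescribed restriction to a known subspace $S$, where $\dim S\le2k$. Put $S'=OS$. Below, "with high probability" means with conditional probability at least $1-e^{-c(\zeta)n}$. Constants in $O(\zeta)$ do not depend on $\zeta$, and all bounds are uniform in the past.

*Step 1: the new signal.* Drop the task index. Let $\Pi$ be the orthogonal projection onto $(\Lambda^{-1}S)^\perp$, let $u$ be the projection of $\Lambda\boldsymbol\theta$ onto $S^\perp$, and let $g=Ou$. By (15) and concentration on the sphere, with high probability

$$\|\Pi\boldsymbol\theta\|^2=\eta^2\{1+O(\zeta)\},\qquad\|u\|^2=n\eta^2\{1+O(\zeta)\}.$$

Fix such a $\boldsymbol\theta$. Then $g$ is uniform on the sphere of radius $\|u\|$ in $S'^\perp$, and $\mathbf y$ is a known vector plus $\Xi Qg+\boldsymbol\epsilon$.

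*Step 2: the angle.* Let $f_\perp$ be the projection of $f(\mathbf y)$ onto $S'^\perp$. We claim that with high probability

$$\mathrm{dist}(g,\mathbb Rf_\perp)^2\ge\{v-O(\zeta)\}\|g\|^2.\tag{17}$$

Suppose first that $g$ is instead $N(0,s^2I)$ on $S'^\perp$, where $s^2=\|u\|^2/\dim S'^\perp=\lambda^{-1}\{1+O(\zeta)\}$. Given $\mathbf y$, it is Gaussian with some mean $\bar g$ and covariance $G$, where $G^{-1}$ is the compression of $s^{-2}I+Q^T\Xi^2Q$ to $S'^\perp$. Thus $\|G\|\le s^2$. By interlacing and (15), $\mathrm{tr}\,G\ge n\eta^2\{v-O(\zeta)\}$.

The distance in (17) is at least the norm of the component of $g-\bar g$ orthogonal to $f_\perp$ and $\bar g$. Given $\mathbf y$, the square of this norm has mean at least $\mathrm{tr}\,G-2s^2$. Gaussian concentration for this norm and for $\|g\|$ proves (17) under the Gaussian law.

To return to the sphere, note that (17) depends only on $(g/\|g\|,\mathbf y)$. Under the Gaussian law, $\|g\|$ is within $n^{-1/2}$ of $\|u\|$ with probability at least $cn^{-1/2}$. So (17) has exponentially small failure probability for the uniform law on some sphere with radius in this interval. Changing the radius to $\|u\|$ shifts the mean of $\mathbf y$ by at most $\|\Xi\|n^{-1/2}\le1$, so the likelihood ratio has second moment at most $e$. The Cauchy-Schwarz inequality proves the claim.

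*Step 3: the loss.* Condition also on $g$ and $\boldsymbol\epsilon$, and write $f_\perp=\alpha g+f'$ with $f'\perp g$. By (17),

$$\|f'\|^2\ge\{1-O(\zeta)\}\,\alpha^2n\eta^2\frac v{1-v}.$$

Moreover, $O^Tf'=\|f'\|\omega$ with $\omega$ uniform on the unit sphere of $(S+\mathbb Ru)^\perp$. Since $\Pi\Lambda^{-1}$ annihilates $S$ and maps $u$ to $\Pi\boldsymbol\theta$, the loss is at least

$$\big\|(\alpha-1)\Pi\boldsymbol\theta+\|f'\|\Pi\Lambda^{-1}\omega\big\|^2.$$

By (15) and concentration on the sphere, with high probability

$$n\|\Pi\Lambda^{-1}\omega\|^2=\frac1{1-\rho}+O(\zeta),\qquad\sqrt n\,|\boldsymbol\theta^T\Pi\Lambda^{-1}\omega|\le\zeta.$$

The cross term is then at most $\zeta\{(\alpha-1)^2+\|f'\|^2/n\}$ in absolute value, so the loss is at least

$$\{1-O(\zeta)\}\,\eta^2\Big\{(\alpha-1)^2+\frac{\alpha^2v}{(1-v)(1-\rho)}\Big\}.$$

By (12) and (13), $v/\{(1-v)(1-\rho)\}=R_*/(\eta^2-R_*)$. The minimum over $\alpha$ is therefore $\{1-O(\zeta)\}R_*$, which exceeds $R'$ for small $\zeta$. □

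The last lemma uses the Bakry-Émery criterion (Anderson et al., 2010, Section 4.4 and Appendix F). With the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. Hence, if $\mathrm{Hess}\,F\le(d-2)/4-k$ for some $k>0$, the probability measure $\pi\propto e^F\,dO$ satisfies

$$\mathrm{Var}_\pi(h)\le\frac1kE_\pi\|\nabla h\|^2,\qquad\mathrm{KL}(\nu\,\|\,\pi)\le\frac1{2k}E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2.\tag{18}$$

In addition, 1-Lipschitz functions are sub-Gaussian under $\pi$ with variance parameter $1/k$. The same conclusions hold for $k$-strongly log-concave measures on Euclidean space. Entropy comparisons between Gram matrices and Wishart matrices were obtained by Bubeck and Ganguly (2018) when one dimension is much larger than the other; we need a weaker conclusion when the dimensions are proportional.

**Lemma B3.** *Assume (B). Let $\Psi$ denote the sum of $\psi$ over the entries of its argument, and let $\mathcal L(Z)=E_Oe^{\Psi(ZO)}$, with $O$ Haar distributed on $SO(d)$. If $Z$ is a standard Gaussian $n\times d$ matrix, then $\log E\mathcal L(Z)^2=o(n^2)$.*

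*Proof.* Put $\delta=\rho/40$ and $\phi=\psi'$, applied entrywise, so that $|\phi(t)|\le\delta|t|$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$ and define

$$F(O)=\log\int e^{\Psi(x)+\Psi(Ox)}\,d\gamma(x).$$

By independence of the rows, $E\mathcal L^2=E_Oe^{nF}$.

*Step 1: reduction to a gradient bound.* The probability measure $\mu_O\propto e^{\Psi(x)+\Psi(Ox)}d\gamma$ is symmetric and $(1-2\delta)$-strongly log-concave. With $b=(1-2\delta)^{-1}$, its Poincaré inequality gives $Exx^T\preceq bI$ and $E\phi(x)\phi(x)^T\preceq b\delta^2I$.

Let $\Gamma$ be skew-symmetric with $\|\Gamma\|_F=1$. Substituting $x\mapsto e^{-t\Gamma}x$, the derivatives of $F(Oe^{t\Gamma})$ at zero are

$$F'=-E_{\mu_O}\phi(x)^T\Gamma x,$$

$$F''=\mathrm{Var}_{\mu_O}\{\phi(x)^T\Gamma x\}+E_{\mu_O}\Big\{\sum_j\psi''(x_j)(\Gamma x)_j^2+\phi(x)^T\Gamma^2x\Big\}.$$

Thus $|F'|\le b\delta\sqrt d$ and, by the Poincaré inequality again, $|F''|\le4b^2\delta^2+2b\delta\le3\delta$. For large $n$ we have $(d-2)/4-3\delta n\ge d/6$. Applying (18) with $\pi\propto e^{nF}dO$ and $\nu$ equal to Haar measure,

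$$\log E_Oe^{nF}\le nE_OF+\frac{3n^2}dE_O\|\nabla F\|^2.\tag{19}$$

We will prove that

$$E_Oe^{2F}=O(1),\qquad E_O\|\nabla e^F\|^2=o(d).\tag{20}$$

These bounds suffice. Indeed, $F$ is $O(\sqrt d)$-Lipschitz, so $F-E_OF$ is sub-Gaussian with bounded parameter. Also $E_Oe^F=\int(E_Oe^{\Psi(Ox)})^2d\gamma\ge1$. Together with (20), this shows that $E_OF$ is bounded and $F$ is tight. For any $L>0$,

$$E_O\|\nabla F\|^2\le e^{2L}o(d)+Cd\,P(F<-L).$$

So $E_O\|\nabla F\|^2=o(d)$, and (19) is $o(n^2)$.

*Step 2: the likelihood ratio for two rows.* For a $d\times2$ matrix $Y$, let

$$U(Y)=\log E_Oe^{\Psi(OY)},\qquad T=(Y^TY)^{1/2}-\sqrt d\,I_2.$$

By rotation invariance, $U(Y)=u_d(T)$, where $u_d(T)=U\{J(\sqrt dI_2+T)\}$ and $J=(\mathbf e_1,\mathbf e_2)$. Let $P_1$ be the law under which the entries of $Y$ are iid copies of $z$, and let $P_0$ be the standard Gaussian law. Then $e^{u_d}$ is the likelihood ratio of $T$ under $P_1$ against $P_0$. By the central limit theorem and the delta method, $T$ has a nondegenerate Gaussian limit on the symmetric $2\times2$ matrices under both laws.

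We bound the Hessian of $u_d$ on the ball $\|T\|_F\le\sqrt d$, where $\|Y\|_F^2\le6d$. Since $\|\Gamma\|^2\le1/2$, the second derivative of $\Psi(e^{t\Gamma}OY)$ is at most $2\delta\|\Gamma\|^2\|Y\|_F^2\le6\delta d$. So for large $d$, the measure $\pi_Y\propto e^{\Psi(OY)}dO$ satisfies (18) with $k=d/12$. For $\|\dot Y\|_F=1$, the second derivative of $U$ in direction $\dot Y$ is

$$E_{\pi_Y}\sum_{j,l}\psi''\{(OY)_{jl}\}(O\dot Y)_{jl}^2+\mathrm{Var}_{\pi_Y}\langle\phi(OY),O\dot Y\rangle.$$

The function inside the variance has squared gradient at most $2\delta^2\|Y\|_F^2\le12\delta^2d$. The Hessian of $u_d$ therefore has norm at most $\delta+144\delta^2\le1/8$ on the ball.

Next, $u_d(0)$ and $\nabla u_d(0)$ are bounded. To see this, choose $r_0$ with $P_1(\|T\|_F\le r_0)\ge1/2$ for large $d$. Then $u_d\ge-\log2$ somewhere in that ball, so

$$u_d(0)+r_0\|\nabla u_d(0)\|\ge-C.$$

The unit ball centered at distance $r_0+2$ from zero in the direction of $\nabla u_d(0)$ has $P_0$-probability bounded below. Since $E_0e^{u_d}=1$,

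$$u_d(0)+(r_0+1)\|\nabla u_d(0)\|\le C.$$

These two inequalities give the claim. The functions $u_d$ are thus bounded and equicontinuous on compact sets.

Finally, $\int e^\psi dN(0,1)=1$ implies $\psi(0)\le\delta/2$, so $U(Y)\le\delta(2d+\|Y\|_F^2)/2$. This is at most $4\delta\|T\|_F^2$ when $\|T\|_F\ge\sqrt d$. Combining the two regions gives $u_d(T)\le C+\|T\|_F^2/10$ everywhere.

The quantity $\|T\|_F$ is the distance from $Y$ to the set $\{Y':Y'^TY'=dI_2\}$, so it is 1-Lipschitz in $Y$. It is tight under $P_1$, which is $(1-\delta)$-strongly log-concave. Sub-Gaussian concentration now yields

$$E_1e^{2u_d(T)}\le C.\tag{21}$$

Since $E_Oe^{2F}=E_1e^{u_d(T)}$, the first bound in (20) follows.

*Step 3: the gradient.* Write $Y=(x,x')$. By the formula for $F'$, the gradient of $e^F$ is, up to sign, the skew-symmetric part of $E_1\{e^{\Psi(Ox)}\phi(x)x^T\}$. Squaring its norm and averaging over $O$,

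$$\frac1dE_O\|\nabla e^F\|^2=\frac12E_1\big\{e^{u_d(T)}(N_1N_2-N_3N_4)\big\},\tag{22}$$

where

$$(N_1,N_2,N_3,N_4)=d^{-1/2}\big(\phi(x)^T\phi(x'),\ x^Tx',\ \phi(x)^Tx',\ x^T\phi(x')\big).$$

Symmetry gives $E\phi(z)=0$, and integration by parts gives $Ez\phi(z)=Ez^2-1=0$. It follows that $N_1,\dots,N_4$, $(\|x\|^2-d)/\sqrt d$, and $(\|x'\|^2-d)/\sqrt d$ are uncorrelated. They converge jointly to independent centered normal variables, and the limit of $T$ depends only on the limits of $N_2$ and the last two.

Every subsequence has a further subsequence along which $u_d$ converges uniformly on compact sets. The integrand in (22) is uniformly integrable, by (21) and the boundedness of all moments of the $N_j$. Its limit has mean zero, because the limits of $N_1$ and $N_3$ are centered and independent of the other variables. So (22) tends to zero, which completes the proof of (20). □
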